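# Optimal Identification of Read-Once Functions with Relevance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact identification of a read-once Boolean function of $n$ variables by queries about the relevant variables of its projections. Chistikov showed that, together with one membership query, either $O(n^2)$ relevance queries or $O(n\log^2 n)$ counting relevance queries suffice. We close the gap to the information-theoretic lower bound in both models. With counting queries the complexity is $\Theta(n)$. With yes–no relevance queries it is $n\log_2 n+O(n)$, so the leading constant is determined as well. The latter estimate also holds for subcube parity queries when all variables are known to be relevant. All our algorithms are deterministic and run in polynomial time.

**Keywords:** query learning, exact identification, read-once Boolean function, relevant variable, coin weighing.

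## 1 Introduction

A *read-once* function is one that has a formula over $\{\wedge,\vee,\neg\}$ without repeated variables. We wish to identify an unknown function $f$ of this kind, given the names of its $n$ input variables. Membership queries (MQ), which return single values of $f$, are too weak for this purpose: exponentially many are needed even for conjunctions of literals. Chistikov [4] studied two further queries, both concerning the projection $f_p$ of $f$ under a partial assignment $p$:

- (RQ) a *relevance query* tells whether $f_p$ depends on a specified variable;
- (CRQ) a *counting relevance query* returns the number of variables on which $f_p$ depends.

He gave one algorithm making $O(n^2)$ relevance queries and another making $O(n\log^2 n)$ counting queries, against lower bounds of $\Omega(n\log n)$ and $\Omega(n)$, respectively. To our knowledge, these are the best previous bounds. Each of his algorithms also makes one membership query. This cannot be avoided, because queries about relevance do not separate $f$ from $\overline f$.

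We prove that both lower bounds are attained. Here and below, logarithms are binary.

| Queries | Previous upper bound | This paper | Lower bound |
|---|---|---|---|
| RQ and one MQ | $O(n^2)$ [4] | $n\log n+15n$ (Theorem 1) | $n\log n-n/2$ |
| Subcube parity, all variables relevant | $O(n^2)$ [13, 14] | $n\log n+11n$ (Theorem 2) | $n\log n-n/2$ |
| CRQ and one MQ | $O(n\log^2 n)$ [4] | $44n$ (Theorem 3) | $n-O(n/\log n)$ |

The middle row refers to a model of Voronenko [13], in which a query returns the parity of the number of true points of $f_p$. The algorithm of Voronenko and Chistikov [14] for this model makes about $n^2$ queries. About $3n^2/4$ suffice if the second least significant bit can also be requested [5]. Some promise about relevance is necessary here, since otherwise the complexity is exponential [13].

The algorithms of [4, 13, 14] construct a chain of projections, each having one relevant variable fewer than the preceding one. They then recover the tree of $f$ by inserting its leaves one at a time. The existence of such chains goes back to Subbotovskaya [12]. An insertion may split a node of large degree, and these splits account for the extra logarithm in the bound $O(n\log^2 n)$.

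Our yes–no algorithms also start from a chain, but they never reconstruct the intermediate trees. The chain determines a decomposition of the tree of $f$ into paths, and we learn this decomposition directly, by searches whose costs telescope. The searches use the alphabetic codes of Gilbert and Moore [6] and a variant of binary splitting from group testing (cf. [9]).

Our counting algorithm needs no chain. It discovers subtrees in order of size and treats all subtrees of one size together. To extract many bits from one answer, we reduce this step to the coin-weighing problem of Lindström [11] and Cantor and Mills [1]. Coin weighing was applied to hidden matchings by Grebinski and Kucherov [7]. Chakrabarty and Liao [2] used it to learn a hidden partition with $O(n)$ rank queries, and they also used representatives of the classes to make queries behave additively, as we do. The additional difficulty for formulae is that constants propagate through the part of the tree that is still unknown.

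## 2 Preliminaries

We largely follow the notation of [4]. A variable is *relevant* to $f$ if changing it alone changes the value of $f$ on some input. The set of relevant variables is $R(f)$, and $r(f)=|R(f)|$. The variables not assigned by a partial assignment $p$ are *free*, and $f_p$ is a function of the free variables.

The set $R(f)$ can be found with $n$ relevance queries. It can also be found with $n+1$ counting queries, since $x\in R(f)$ exactly when $r(f_{x\leftarrow0})<r(f)$. We include these queries in our bounds and afterwards set the irrelevant variables to $0$. If $r(f)\le1$, one membership query completes the identification. We may therefore assume that $n\ge2$ and that all $n$ variables are relevant.

Such a function is represented by a rooted tree $T$ whose leaves carry literals of distinct variables. Each internal node has at least two children and is labeled $\wedge$ or $\vee$, and adjacent internal nodes have different labels. This tree is unique [8, 10]. We identify leaves with their variables. For a node $v$, we write $\mathrm{anc}(v)$ for its parent, $T_v$ for its subtree, $L(v)$ for the set of leaves of $T_v$, and $f_v$ for the function computed at $v$. Put $l(v)=|L(v)|$.

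The *neutral value* of a $\vee$-node is $0$, and that of a $\wedge$-node is $1$. A node $v$ is *fixed* by $p$ if $(f_v)_p$ is constant. A fixed non-root node is *passive* if this constant is the neutral value of its parent, and *blocking* otherwise.

Distinct children of a node share no variables. Hence an internal node is fixed if and only if it has a blocking child or all its children are passive. Since labels alternate, a non-root node is passive in the first case and blocking in the second.

The *side nodes* of a variable $x$ are the nodes that are not on the path from $x$ to the root but whose parents are.

**Claim 1.** *For a free variable $x$, the following are equivalent: $x\in R(f_p)$; no node on the path from $x$ to the root is fixed; no side node of $x$ is blocking.*

*Proof.* A blocking side node fixes its parent, and a variable in the subtree of a fixed node is irrelevant. If no side node is blocking, then $p$ can be extended to make all of them passive, because their sets of variables are disjoint. The root then computes the literal of $x$. ∎

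Call a set of non-root nodes *sparse* if no internal node has all its children in this set.

**Claim 2.** *Let $N$ be a sparse set of nodes with pairwise disjoint subtrees. Suppose that $p$ assigns variables of these subtrees only and makes all nodes of $N$ passive. Then $R(f_p)$ consists of all variables outside these subtrees.*

*Proof.* By induction from the leaves, no node outside the subtrees is fixed. Indeed, such a leaf is free. Each child of such an internal node is either passive or not fixed, and at least one is not fixed. Now apply Claim 1. ∎

In particular, if $p$ assigns only variables of $L(v)$, where $v$ is not the root, then

$$
R(f)\setminus R(f_p)=\begin{cases}L(v)&\text{if $v$ is passive},\\ L(\mathrm{anc}(v))&\text{if $v$ is blocking}.\end{cases}\tag{1}
$$

For the second line, take $N=\{\mathrm{anc}(v)\}$, unless $\mathrm{anc}(v)$ is the root, in which case $f_p$ is constant.

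The lower bounds follow from the usual counting argument, as in [4]. Consider binary trees whose internal nodes form a single path starting at the root. There are $n!/2$ ways to place the variables, $2^n$ ways to choose their literals, and two choices for the root label. This gives $2^n n!$ distinct functions, and

$$\log(2^n n!)\ge n\log n+n-n\log e>n\log n-n/2.$$

Any algorithm with two-valued answers needs at least this many queries. A counting query has at most $n+1$ possible answers, so in that model the bound is $(n\log n-n/2)/\log(n+1)=n-O(n/\log n)$. These bounds apply to the total number of queries, including membership queries.

## 3 Relevance queries: algorithm overview

Suppose that the variables have been numbered $x_1,\dots,x_n$, and let $z_k$ be the literal of $x_k$ in $T$. The *owner* of a node $v$ is the least index of a variable in $L(v)$. The nodes owned by $k$ form a path from the leaf $x_k$ towards the root. Denote its last node by $t_k$ and put $B_k=L(t_k)$. Thus $t_1$ is the root. For $k\ge2$ define

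$$a_k=\mathrm{anc}(t_k),\qquad \pi(k)=\text{the owner of }a_k,\qquad \nu_k=\text{the neutral value of }a_k.$$

Note that $\pi(k)<k$. An internal node has exactly one child with the same owner, and all its other children are of the form $t_k$. We call $k,\pi(k),\pi(\pi(k)),\dots,1$ the *lineage* of $k$. Then $x_k\in B_i$ if and only if $i$ belongs to the lineage of $k$.

Given an input vector $\alpha$, write $f[W]$ for the projection that leaves the variables of $W$ free and assigns all others according to $\alpha$. If $W\subseteq W'$, then $R(f[W])\subseteq R(f[W'])$. Put $X_k=\{x_1,\dots,x_k\}$ and $X_0=\emptyset$.

The numbering and the vector $\alpha$ form a *frame* if $x_k\in R(f[X_k])$ for every $k$. In that case $R(f[X_k])=X_k$, so a frame is a chain of projections of the kind used in [4, 13, 14].

**Claim 3.** *A numbering and a vector $\alpha$ form a frame if and only if $z_k(\alpha)=\nu_k$ for all $k\ge2$. In a frame, every node owned by $k$ computes $z_k$ when its variables other than $x_k$ are assigned according to $\alpha$. In particular, $\alpha$ makes $t_2,\dots,t_n$ passive.*

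*Proof.* Suppose that $z_i(\alpha)=\nu_i$ for all $i>k$. Then, for $i=n,n-1,\dots,k$, each node owned by $i$ computes $z_i$ when its other variables are assigned according to $\alpha$. This follows by induction, since the side nodes of $x_i$ inside $T_{t_i}$ are nodes $t_m$ with $m>i$, and these are passive.

If the equalities hold for all $k\ge2$, it follows that no node with owner at most $k$ is fixed in $f[X_k]$. By Claim 1 we have a frame. Otherwise, let $k\ge2$ be the largest index with $z_k(\alpha)\ne\nu_k$. Then $t_k$ is blocking in $f[X_{k-1}]$. So $x_{\pi(k)}$ is irrelevant to $f[X_{k-1}]$, and hence to $f[X_{\pi(k)}]$. ∎

In a frame we also define $\nu_1=z_1(\alpha)$. By Claim 3, $\nu_1=f(\alpha)$.

Constructing a frame reveals some information about $\pi$, and we must keep this information to obtain the leading constant $1$. An *anchor* for $k\ge2$ is an index $s_k<k$ with $x_k\in B_{s_k}$. The index $1$ is always an anchor. Given anchors, put

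$$d_k=k-s_k,\qquad c_k=\bigl|\{\,i: 2\le i\le k,\ \pi(i)=\pi(k),\ \nu_i=\nu_k\,\}\bigr|.$$

**Fig. 1.** Algorithm $\mathcal A_{\rm RQ}$

1. Find the relevant variables.
2. Construct a frame and anchors $s_2,\dots,s_n$.
3. Obtain $\nu_1=f(\alpha)$ by a membership query.
4. Determine all $\pi(k)$, $\nu_k$ and $z_k$.
5. For each $j$, sort $M_j=\{k\ge2:\pi(k)=j\}$ by the distance from $x_j$ to $a_k$.
6. Assemble $T$ from the sorted lists.

Steps 2 and 4 are provided by the following lemmas, proved in Sections 4 and 5.

**Lemma 1.** *A frame and anchors can be constructed in polynomial time with at most $1+\sum_{k=2}^n(\log(n/d_k)+5)$ relevance queries.*

**Lemma 2.** *Given a frame, anchors and $f(\alpha)$, step 4 can be done in polynomial time with at most $\sum_{k=2}^n(\log(d_k/c_k)+7)$ relevance queries. Whenever one of these queries is answered positively, all free variables of the queried projection are relevant to it.*

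**Theorem 1.** *Algorithm $\mathcal A_{\rm RQ}$ identifies every read-once function of $n$ variables in polynomial time, using one membership query and at most $n\log n+15n$ relevance queries.*

*Proof.* After step 4 the sets $B_k$ are known. Let $k,m\in M_j$ be distinct. Give all literals of $B_k$ the value $1-\nu_k$ and leave the other variables free. This makes $t_k$ blocking. By (1), $x_m$ becomes irrelevant exactly when $a_m$ is no farther from $x_j$ than $a_k$ is. So a comparison on step 5 costs one query.

We sort by binary insertion, breaking ties arbitrarily. Inserting $k$ takes at most $\lceil\log e_k\rceil$ comparisons, where $e_k=|\{i\in M_{\pi(k)}:i\le k\}|$. If $M_j$ has $m_j$ elements, of which $m_j'$ satisfy $\nu_k=0$, then

$$\prod_{k\in M_j}\frac{e_k}{c_k}=\binom{m_j}{m_j'}\le2^{m_j}.$$

Since $\sum_j m_j=n-1$, we obtain

$$\sum_{k=2}^n\lceil\log e_k\rceil\le\sum_{k=2}^n(\log c_k+2).\tag{2}$$

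Every internal node owned by $j$ equals $a_k$ for some $k\in M_j$, and the labels of these nodes alternate. They therefore correspond to the maximal runs of equal values $\nu_k$ in the sorted list. The children of such a node are the preceding node of the path and the nodes $t_k$ of its run. This determines $T$.

By Lemmas 1 and 2 and by (2), the number of relevance queries is at most

$$n+1+\sum_{k=2}^n\Bigl(\log\frac n{d_k}+\log\frac{d_k}{c_k}+\log c_k+14\Bigr)\le n\log n+15n.\qquad∎$$

We next adapt the algorithm to parity queries. If no variable is free, a parity query is a membership query. Otherwise its answer is odd exactly when all free variables are relevant to $f_p$ [13]. Indeed, an irrelevant variable pairs up the true points. In the other direction, a literal has one true point, and oddness is preserved by negation and by conjunction over disjoint sets of variables.

**Theorem 2.** *A read-once function known to depend on all its $n$ variables can be identified in polynomial time with at most $n\log n+11n$ subcube parity queries.*

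*Proof.* Choose the numbering and $\alpha_1$ arbitrarily, and take all anchors equal to $1$. For $k=n,\dots,2$, try $\alpha_k=0$ and query $f[X_{k-1}]$. By the proof of Claim 3, the answer is odd exactly when $z_k(\alpha)=\nu_k$. If it is even, change $\alpha_k$ to $1$. Thus steps 2 and 3 take $n$ queries in total. By the last assertion of Lemma 2, each query of step 4 can be replaced with the parity query for the same projection.

For step 5, note first that one query evaluates $t_j$ on any assignment to all of $B_j$. For $j=1$ this is a membership query. For $j\ge2$, leave $X_{j-1}$ free and assign the remaining variables outside $B_j$ according to $\alpha$. If $t_j$ has value $\nu_j$, the projection equals $f[X_{j-1}]$ and the answer is odd. Otherwise $x_{\pi(j)}$ is irrelevant and the answer is even.

For a nonempty $S\subseteq M_j$, call $k\in S$ *leading* in $S$ if $a_k$ is nearest to the root among the nodes $a_i$, $i\in S$. Make $t_k$ blocking for $k\in S$ and passive for $k\in M_j\setminus S$, and assign $x_j$ arbitrarily. Then $t_j$ has value $1-\nu_k$, where $k$ is leading in $S$. So one query reveals the value of $\nu$ on the leading elements of $S$.

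We remove leading elements from $M_j$ one at a time. Let $M$ be the set that remains. Query $M$, and let $A\subseteq M$ consist of the indices whose value of $\nu$ is the one revealed. The nodes $a_k$, $k\in M$, form a contiguous part of the path, with alternating labels. Hence, for nonempty $A'\subseteq A$, the query for $A'\cup(M\setminus A)$ reveals the same value exactly when $A'$ contains a leading element of $M$. Repeated halving finds such an element with at most $\lceil\log|M|\rceil$ further queries.

Step 5 therefore costs at most $\sum_{k=2}^n(1+\lceil\log e_k\rceil)$ queries. By Lemma 2 and (2), the total is at most $n+(n-1)(\log n+10)$. ∎

## 4 Proof of Lemma 1

We number the variables in blocks, modifying $\alpha$ as we go. To start a block, we take a new variable $x$ and find a minimal set of further variables that must be freed to make $x$ relevant. This search may be long. We shall see, however, that every variable it finds can be numbered at once, so each variable is paid for only once.

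**Claim 4.** *Let $\Phi$ be a predicate on the subsets of a set $Y$, where $|Y|\le n$. Suppose that $\Phi$ is preserved under taking supersets and that $\Phi(Y)$ holds. Then an inclusion-minimal set $U$ satisfying $\Phi$ can be found with at most $1+\sum_{q=1}^{|U|}(\log(n/q)+4)$ evaluations of $\Phi$.*

*Proof.* List $Y$ as $y_1,y_2,\dots$, and let $Y_j$ consist of its first $j$ elements. Start with $U=\emptyset$ and $j=|Y|$. We keep $\Phi(U\cup Y_j)$ true throughout.

In round $q=1,2,\dots$, evaluate $\Phi(U)$ and stop if it holds. Otherwise put $h=\lceil n/q\rceil$. While $j>h$ and $\Phi(U\cup Y_{j-h})$ holds, decrease $j$ by $h$. There are now at most $h$ possibilities for the least $i\ge1$ such that $\Phi(U\cup Y_i)$ holds. Find it by binary search, add $y_i$ to $U$, and put $j=i-1$.

Just before $y_i$ is added, $\Phi(U\cup Y_{i-1})$ is false. The final set with $y_i$ deleted is contained in this set $U\cup Y_{i-1}$. Hence the final set is minimal.

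Let $u$ be its size. Each decrease by $h$ is a decrease by at least $n/u$, so there are at most $u$ such decreases in total. Apart from the evaluations that cause them, round $q\le u$ uses at most $2+\lceil\log h\rceil\le\log(n/q)+3$ evaluations. The last round uses one. ∎

Start with an arbitrary $\alpha$ and no numbered variables. Suppose that the variables of $V=X_k$ have been numbered and that

$$x_i\in R(f[X_i])\quad\text{for all }i\le k.\tag{3}$$

Take any $x\notin V$. Let $T_t$ be the largest subtree that contains $x$ and no variable of $V$, and put $g=f_t$. The node $t$ is used only in the analysis.

**Claim 5.** *Let $W\cap V=\emptyset$ and $y\in W\cap L(t)$. Then $y\in R(f[V\cup W])$ if and only if $y\in R(g[W\cap L(t)])$. This remains true after any change of $\alpha$ inside $L(t)$.*

*Proof.* If $V=\emptyset$, then $g=f$. Otherwise $L(\mathrm{anc}(t))$ contains a variable of $V$, which is relevant to $f[V]$ by (3). So no node on the path from $\mathrm{anc}(t)$ to the root is fixed in $f[V]$, and none of their children is blocking. The side nodes of $y$ outside $T_t$ are among these children. They contain no variables of $L(t)$, and freeing $W$ cannot make them blocking. The assertion follows from Claim 1 applied to $f$ and to $g$. ∎

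Use Claim 4 to find a minimal set $U$, disjoint from $V\cup\{x\}$, such that $x\in R(f[V\cup U\cup\{x\}])$. Each evaluation is one relevance query. By Claim 5, $U\subseteq L(t)$, and $U$ is minimal subject to $x\in R(g[U\cup\{x\}])$.

Consequently, flipping $\alpha$ on some subset $U'\subseteq U$ makes $g[\{x\}]$ nonconstant. Every such $U'$ satisfies $x\in R(g[U'\cup\{x\}])$, so the only such subset is $U$ itself. After $\alpha$ is flipped on $U$, we therefore have

$$x\in R(g[\{x\}]),\qquad u\in R(g[\{x,u\}])\quad\text{for all }u\in U.\tag{4}$$

The second assertion holds because restoring the old value of $u$ makes $g[\{x\}]$ constant.

The flips may change the value $g(\alpha)$, and we need to restore it. So we flip the variables $u\in U$ one at a time, and before each flip we ask whether $u\in R(f[V\cup\{u\}])$. By Claim 5, the answer is positive exactly when this flip changes $g(\alpha)$. If the number of positive answers is odd, we finally flip $\alpha$ at $x$. By (4), this restores the original value of $g(\alpha)$, and it does not affect (4).

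The vector $\alpha$ has changed only inside $L(t)$, which is disjoint from $V$, and $t$ has its old value. So the projections in (3) are unchanged. Give $x$ the number $k+1$, and give the elements of $U$ the next $|U|$ numbers in any order. By (4) and Claim 5, condition (3) holds for the new indices too. Repeating the construction yields a frame.

It remains to choose anchors and count queries. Whatever the later numbering, $t=t_{k+1}$. Hence $k+1$ is an anchor for all elements of $U$, and the $q$th of them has $d_{k+1+q}=q$. For $x$ we take the anchor $1$ if $k\ge1$. The block costs at most

$$1+\sum_{q=1}^{|U|}\bigl(\log(n/q)+5\bigr)$$

queries. Charge the $q$th summand to the $q$th element of $U$ and the remaining query to $x$. Then $x_1$ is charged $1$, and each $x_i$ with $i\ge2$ is charged at most $\log(n/d_i)+5$. Lemma 1 follows. ∎

## 5 Proof of Lemma 2

We find $\pi(k)$ by two searches. The first locates a group of indices, and the second locates $\pi(k)$ within that group. Large groups are made cheap to locate, which compensates for the cost of searching inside them. We use the following form of the Gilbert–Moore construction [6].

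**Claim 6.** *Let the elements $j$ of a finite set of integers have positive weights $w_j$ with sum $\omega$. An unknown element $e$ can be found with at most $\log(\omega/w_e)+2$ questions of the form "is $e>j$?", where $j$ belongs to the set.*

*Proof.* Represent the elements, in order, by consecutive subintervals of $[0,1)$ of lengths $w_j/\omega$, and mark their midpoints. Locate the mark of $e$ by repeatedly bisecting $[0,1)$, until only one mark remains. Each bisection either has a known outcome or amounts to one allowed question. After $\lceil\log(\omega/w_e)\rceil+1$ bisections the remaining interval has length at most $w_e/(2\omega)$, so it contains no other mark. ∎

Let $\rho(k)$ be the first index $i$ in the lineage of $k$ with $\nu_i\ne\nu_k$. If there is none, put $\rho(k)=0$. In particular, $\rho(1)=0$. By definition,

$$\nu_k=\begin{cases}1-\nu_{\rho(k)}&\text{if }\rho(k)>0,\\ \nu_1&\text{if }\rho(k)=0,\end{cases}\tag{5}$$

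and, for $k\ge2$,

$$\pi(k)=\rho(k)\quad\text{or}\quad\rho(\pi(k))=\rho(k).\tag{6}$$

**Claim 7.** *For $0\le j<k$, the variable $x_k$ is irrelevant to $f[X_j\cup\{x_k\}]$ if and only if $\rho(k)>j$.*

*Proof.* Let $k=k_0>k_1>\dots>k_h=1$ be the lineage of $k$. The side nodes of $x_k$ are of two kinds. Those of the form $t_i$ are passive under $\alpha$ by Claim 3, so a part of $\alpha$ cannot make them blocking. The others are $v_1,\dots,v_h$, where $v_e$ is the child of $a_{k_{e-1}}$ owned by $k_e$.

If $k_e\le j$, then $v_e$ is not fixed, by Claim 3. If $k_e>j$, then all variables of $v_e$ are assigned, and its value is $\nu_{k_e}$. It is then blocking exactly when $\nu_{k_e}\ne\nu_{k_{e-1}}$. The largest $k_e$ satisfying this inequality, if one exists, is $\rho(k)$. Now apply Claim 1. ∎

*First pass.* We determine $\rho(k)$ for $k=2,\dots,n$ in turn. Put $I_k=\{s_k,\dots,k-1\}$, so that $|I_k|=d_k$. The anchor $s_k$ belongs to the lineage of $k$. Hence $\pi(k)\in I_k$ and $\rho(k)\in I_k\cup\{\rho(s_k)\}$.

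Give each candidate $j\in I_k\cup\{\rho(s_k)\}$ the weight $1+|\{i\in I_k:\rho(i)=j\}|$. The weights sum to at most $2d_k+1\le3d_k$. Define

$$G_k=\{\,i\in I_k:\rho(i)=\rho(k)\,\}.$$

By Claims 6 and 7, the number of queries needed to find $\rho(k)$ is at most

$$\log\frac{3d_k}{|G_k|+1}+2.\tag{7}$$

After this pass, (5) gives all $\nu_k$, and the equalities $z_k(\alpha)=\nu_k$ give all literals $z_k$. We can also compute, for each $i\ge1$, the set

$$D_i=\{\,x_m: i\text{ occurs among }\rho(m),\rho(\rho(m)),\dots\,\},$$

where iteration stops at $0$. The nonzero iterates are exactly those terms of the lineage of $m$ at which the value of $\nu$ differs from its value at the preceding term. Therefore $D_i\subseteq B_i$, and

$$B_m\subseteq D_i\quad\text{whenever }\pi(m)=i\text{ and }\nu_m\ne\nu_i.\tag{8}$$

These sets let us fix the node $t_i$ without knowing all of $B_i$.

**Claim 8.** *Let $\max\{1,\rho(k)\}\le j<k$ and $J=\{i:j<i<k,\ \rho(i)=\rho(k)\}$. Let $p$ leave $X_{\rho(k)}\cup\{x_k\}$ free, give the value $\nu_k$ to all literals of $\bigcup_{i\in J}D_i$, and assign the other variables according to $\alpha$. If $\pi(k)>j$, then $x_k\notin R(f_p)$. If $\pi(k)\le j$, then $f_p=f[X_{\rho(k)}\cup\{x_k\}]$, and hence $x_k\in R(f_p)$.*

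*Proof.* A variable $x_m\in D_i$ with $i\in J$ has $\rho(m)\ge i>\rho(k)$, whereas a free variable $x_m$ has $\rho(m)\le\rho(k)$. So $p$ is well defined.

We show that $p$ makes $t_i$ passive for every $i\in J$. Note that $i\ge2$, and that $\nu_i=\nu_k$ by (5). If $t_i$ is a leaf, its literal receives the value $\nu_i$, as required. Otherwise $t_i$ has a child $t_m$ with $\pi(m)=i$. Since $t_i$ and $a_i$ have different labels, $\nu_m=1-\nu_i$. By (8), all literals of $B_m$ receive the value $\nu_i$. Thus $t_m$ is blocking and $t_i$ is passive.

If $\pi(k)>j$, then $\pi(k)\in J$ by (6). So $x_k$ lies in the subtree of a fixed node and is irrelevant.

If $\pi(k)\le j$, then no $i\in J$ belongs to the lineage of $k$, and the sets $B_i$, $i\in J$, contain no free variables. The assignment $p$ differs from $\alpha$ only inside these subtrees, whose roots keep the values they have under $\alpha$. Hence the two projections coincide, and $x_k$ is relevant by Claim 7. ∎

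*Second pass.* We determine $\pi(k)$ for $k=2,\dots,n$ in turn. By (6), it belongs to $(G_k\cup\{\rho(k)\})\cap I_k$. For each candidate $j$ in this set, Claim 8 answers the question "is $\pi(k)>j$?" with one query. Give $j$ the weight $1+|\{i\in G_k:i\ge2,\ \pi(i)=j\}|$. The weights sum to at most $2(|G_k|+1)$.

If $2\le i<k$, $\pi(i)=\pi(k)$ and $\nu_i=\nu_k$, then $i>\pi(k)\ge s_k$ and $\rho(i)=\rho(k)$, so $i\in G_k$. The weight of $\pi(k)$ is therefore at least $c_k$, and the number of queries is at most

$$\log\frac{2(|G_k|+1)}{c_k}+2.\tag{9}$$

The sum of (7) and (9) is $\log(d_k/c_k)+\log6+4<\log(d_k/c_k)+7$.

Finally, in both passes a positive answer concerns a projection equal to some $f[X_j\cup\{x_k\}]$. In a frame, all variables of $X_j$ are relevant to such a projection. This proves the last assertion of Lemma 2. ∎

## 6 Counting queries: linear algorithm

For a non-root node $v$, put $\mu(v)=l(\mathrm{anc}(v))$. Let $\varphi_v$ be the function of $L(v)$ that equals $1$ exactly on the assignments making $v$ blocking. Thus $\varphi_v$ is $f_v$ or $\overline{f_v}$. If a non-root node $u$ has children $v_1,\dots,v_d$, then

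$$\varphi_u=\overline{\varphi_{v_1}\vee\dots\vee\varphi_{v_d}}.\tag{10}$$

If $v_1,\dots,v_d$ are the children of the root, then $f$ is $\varphi_{v_1}\vee\dots\vee\varphi_{v_d}$ or its negation.

Call $v$ *known* if we have $L(v)$, a read-once formula for $\varphi_v$, and the number $\mu(v)$. Once all nodes with fewer than $m$ leaves are known, the values of $\mu$ tell us which of them are children of nodes with exactly $m$ leaves. It only remains to decide which of these children are siblings.

**Fig. 2.** Algorithm $\mathcal A_{\rm CRQ}$

1. Find the relevant variables.
2. For each variable $x$, query $r(f_{x\leftarrow0})$ and $r(f_{x\leftarrow1})$, and deduce $\varphi_x$ and $\mu(x)$.
3. For $m=2,\dots,n-1$:
   - (a) Let $C$ be the set of known nodes $v$ with $\mu(v)=m$. If it is empty, skip this $m$.
   - (b) Partition $C$ into classes of siblings.
   - (c) For each class, form its parent $u$ by (10), and find $\mu(u)$ with one query.
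4. Form the disjunction of all $\varphi_v$ with $\mu(v)=n$. Use a membership query to decide whether $f$ is this function or its negation.

The following lemma is proved in Section 7.

**Lemma 3.** *Let $2\le m<n$, and suppose that all nodes with fewer than $m$ leaves are known. Let $P$ be the set of nodes with exactly $m$ leaves, and let $C$ be the set of their children. Then $C$ can be partitioned into classes of siblings in polynomial time with at most $40(|C|-|P|)$ counting queries.*

**Theorem 3.** *Algorithm $\mathcal A_{\rm CRQ}$ identifies every read-once function of $n$ variables in polynomial time, using one membership query and at most $44n$ counting relevance queries.*

*Proof.* By (1), the two answers for $x$ on step 2 are $n-1$ and $n-\mu(x)$. The second is smaller and corresponds to the value that makes $x$ blocking. Thus all leaves become known.

By induction, at the start of iteration $m$ the known nodes are exactly those with fewer than $m$ leaves. Indeed, under this hypothesis step 3a produces the set $C$ of Lemma 3, and step 3b reveals the children of each $u\in P$. Formula (10) gives $\varphi_u$. Assign the variables of $L(u)$ so that $\varphi_u=1$, and leave all others free. By (1), the answer to this query is $n-\mu(u)$, so $u$ becomes known. After step 3 all non-root nodes are known, and step 4 yields $f$.

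The numbers of children of the internal nodes, each decreased by one, sum to $n-1$. So step 3b costs at most $40(n-1)$ queries in total. There are at most $n-2$ non-root internal nodes. The number of counting queries is therefore at most

$$(n+1)+2n+40(n-1)+(n-2)<44n.\qquad∎$$

*Remark.* The number of true points of $f_p$ determines $r(f_p)$ [4]. If this number is zero, then $r(f_p)=0$. Otherwise its 2-adic valuation is the number of irrelevant free variables. Hence $O(n)$ queries for the number of true points also suffice for identification. For this model, introduced in [13], the previous bounds were $O(n^2)$ [13] and $O(n\log^2 n)$ [4].

## 7 Proof of Lemma 3

We want the answer to a query to be a sum of separate contributions from the nodes of $P$. This can fail when all children of some node become passive, because a constant then travels further towards the root. We therefore begin with a procedure that produces sparse sets in an unknown tree.

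**Claim 9.** *Let $g$ be an unknown read-once function with at least two variables, all of them relevant. Let $Z$ be a set of its leaves, and suppose that for each of them we know the value that makes it passive. With $2|Z|$ counting queries to $g$ one can find a set $Z'\subseteq Z$ consisting of exactly one child of each internal node whose children all belong to $Z$. Both $Z'$ and $Z\setminus Z'$ are sparse.*

*Proof.* In this proof, all notation refers to the tree of $g$. By (1), one query for each $y\in Z$ gives $\mu(y)$. Process the leaves of $Z$ in nondecreasing order of $\mu$, maintaining a sparse set $A$ of accepted leaves, initially empty. To process $y$, make the leaves of $A\cup\{y\}$ passive and leave all others free. Accept $y$ if the answer is positive and equals $r(g)-|A|-1$.

If $A\cup\{y\}$ is sparse, then it is not the set of all leaves, and $y$ is accepted by Claim 2.

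Otherwise $A\cup\{y\}$ contains all children of $u=\mathrm{anc}(y)$, and of no other internal node. If $u$ is the root, the answer is $0$ and $y$ is rejected. If not, $u$ is blocking, and its parent $w$ is fixed. Take another child $u'$ of $w$. We check that $L(u')$ contains a free variable.

- If $u'$ is a leaf, then $\mu(u')=l(w)>l(u)=\mu(y)$. So $u'$ has not been processed and is free.
- If $u'$ is internal, then $T_{u'}$ contains an internal node whose children are all leaves. This node differs from $u$, so one of its children is free.

This free variable is irrelevant, because $w$ is fixed. The answer is thus less than $r(g)-|A|-1$, and $y$ is rejected.

Consequently, a leaf is rejected exactly when all its siblings have already been accepted. The rejected leaves form the required set $Z'$. It is sparse because it contains at most one child of each node, and $Z\setminus Z'=A$ is sparse by construction. ∎

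We also need the classical bound for coin weighing [1, 11]. To obtain an explicit constant, we recall a short proof using the matrices of Chang and Weldon [3].

**Claim 10.** *An unknown subset $Q$ of a set $S$ of size $s\ge1$ can be recovered in polynomial time from at most $16s/\lceil\log(s+1)\rceil$ values of the form $|A\cap Q|$, $A\subseteq S$.*

*Proof.* The case $s=1$ is clear. Put $H_0=(1)$ and

$$H_{j+1}=\begin{pmatrix}H_j&H_j&I\\H_j&-H_j&0\end{pmatrix},$$

where $I$ is the identity matrix of order $2^j$. The matrix $H_j$ has $2^j$ rows and $(j+2)2^{j-1}$ columns.

A $0/1$ vector $(\xi,\eta,\zeta)$ can be recovered from its image under $H_{j+1}$. The two halves of the image add up to $2H_j\xi+\zeta$, which determines $\zeta$ by parity. This gives $H_j\xi$ and $H_j\eta$, and we recurse. Each row has entries in $\{0,1,-1\}$, so its product with the characteristic vector of $Q$ is a difference of two values $|A\cap Q|$.

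For $s\ge2$, take the least $j\ge1$ with $(j+2)2^{j-1}\ge s$, and pad the characteristic vector with zeros. Then $s>(j+1)2^{j-2}$ and $s+1\le4^j$. The number of values used is at most

$$2^{j+1}<\frac{8s}{j+1}\le\frac{16s}{\lceil\log(s+1)\rceil}.\qquad∎$$

We now prove the lemma, assuming $P\ne\emptyset$. The nodes of $P$ have equally many leaves, so their subtrees are pairwise disjoint. The same then holds for $C$. Since $m<n$, the root is not in $P$.

Replace each subtree $T_v$, $v\in C$, with a leaf whose variable stands for $\varphi_v$. We keep the name $v$ for this leaf. The value $1$ makes it blocking, and the value $0$ makes it passive. Let $h$ be the resulting function. All its variables are relevant, so $r(h)$ is known.

One counting query to $f$ simulates a counting query to $h$. To assign a value to $v$, assign all of $L(v)$ so that $\varphi_v$ takes that value. To leave $v$ free, assign all but one variable of $L(v)$ so that $\varphi_v$ becomes a literal. Both assignments are easily read off the known formula for $\varphi_v$.

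Apply Claim 9 to $h$ and $C$. We obtain a set $Y\subseteq C$ containing exactly one child of each node of $P$. Put $S=C\setminus Y$, so that

$$|S|=|C|-|P|\ge|Y|.$$

For $v\in S$, let $\mathrm{rep}(v)$ be its sibling in $Y$. Our task is to find the map $\mathrm{rep}\colon S\to Y$.

In the projection $h'=h_{S\leftarrow0}$, each $u\in P$ computes a literal of its child in $Y$. The tree of $h'$ is therefore obtained from that of $h$ by replacing each $u\in P$ with a leaf, and the value $1$ makes this leaf passive. Apply Claim 9 to $h'$ and $Y$. We obtain a partition $Y=Y_1\cup Y_2$ such that, for each $i$, the parents of the elements of $Y_i$ form a sparse set in the tree of $h$.

**Claim 11.** *If $K\subseteq Y_i$ for some $i\in\{1,2\}$, and $A\subseteq S$, then*

$$r(h_{K\leftarrow1})-r(h_{K\leftarrow1,\,A\leftarrow0})=|A\setminus\mathrm{rep}^{-1}(K)|.$$

*Proof.* Let $N$ consist of the parents of the elements of $K$, together with the leaves of $A\setminus\mathrm{rep}^{-1}(K)$. Their subtrees are disjoint and contain all variables assigned by $K\leftarrow1,\ A\leftarrow0$. This assignment makes all nodes of $N$ passive.

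The set $N$ is sparse. Indeed, a node of $P$ has a child in $Y$, and this child is not in $N$. For an internal node outside $P$, its children in $N$ are among the parents of the elements of $Y_i$, and these parents form a sparse set. Apply Claim 2 with the given $A$ and with $A=\emptyset$, and subtract. ∎

Thus, once $r(h_{K\leftarrow1})$ is known, each value $|A\cap\mathrm{rep}^{-1}(K)|$ costs one query. Put $b=\lceil\log(|S|+1)\rceil$, and note that $b\le|S|$. By Claim 10, the whole set $\mathrm{rep}^{-1}(K)$ can be found with at most $1+16|S|/b$ queries.

For each $i$, give the elements of $Y_i$ distinct nonzero $b$-bit codes. This is possible because $|Y_i|\le|S|\le2^b-1$. For each bit position, take as $K$ the set of elements of $Y_i$ whose code has a one in that position, and find $\mathrm{rep}^{-1}(K)$. For every $v\in S$, these $2b$ sets reveal which $Y_i$ contains $\mathrm{rep}(v)$ and what its code is. The map $\mathrm{rep}$ is thereby determined.

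The total number of queries is at most

$$2|C|+2|Y|+2b\Bigl(1+\frac{16|S|}{b}\Bigr)\le4|S|+2|S|+34|S|=40(|C|-|P|).$$

This proves Lemma 3. ∎

## 8 Conclusions

Identifying a read-once function takes $\Theta(n)$ queries in the counting model and $n\log n+O(n)$ queries in the yes–no model, with a single membership query in each case. In both models the algorithm receives $O(n\log n)$ bits, which is optimal; the smallest such bound in [4] was $O(n\log^3 n)$. When all variables are relevant, the parity of the number of true points of a projection is already enough to attain $n\log n+O(n)$ queries.

We have not tried to optimize the coefficients of the linear terms. In particular, the leading constant for counting queries remains open: our bounds place it between $1$ and $44$.
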